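\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Rg}{\mathbb{R}}
\newcommand{\Pg}{\mathbb{P}}
\newcommand{\Eg}{\mathbb{E}}
\newcommand{\Po}{\mathbb{P}^{\circ}}
\newcommand{\Eo}{\mathbb{E}^{\circ}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\wh}{\widehat{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\textit{\theenumi})}

\title{A direct approach to Gaussian filtering problems with exponential quadratic criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional Cameron-Martin formula of Kleptsyna, Le Breton and Viot, for a scalar continuous Gaussian signal observed in independent white noise, is deduced from a finite-dimensional Gaussian integral. The proof applies whenever their Riccati-Volterra condition holds, and it is the same for both signs of the risk parameter. Under their Riccati conditions we then recover the Linear Exponential Gaussian filter of a Gauss-Markov signal, the Risk-Sensitive filter, and the fact that the two can differ.
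\end{abstract}

\section{Introduction}

In linear exponential Gaussian (LEG) and risk-sensitive (RS) filtering, an estimate is judged by the exponential of an accumulated quadratic cost. For Markov models see, \textit{e.g.}, Whittle \cite{whittle}, Speyer \textit{et al.} \cite{speyer} and Dey and Moore \cite{dey}. Kleptsyna, Le Breton and Viot treated general Gaussian signals with a singular cost in \cite{AMM}. In \cite{KLV} they allowed a nonsingular cost, solved both problems for a Gauss-Markov signal, and found that the solutions need not agree. Their central result is a conditional Cameron-Martin formula, valid for non-Markov signals too. Here we give a short self-contained proof of this formula and of the filtering results of \cite{KLV}.

The proof in \cite{KLV}, the only one we know at this level of generality, takes the risk parameter negative and adds two artificial observation channels. It uses the conditional means and covariances of the signal and of an auxiliary stochastic integral, obtained as in \cite{AMM}, and the general filtering theorem. Small positive parameters are then reached by analyticity. We need none of these steps. We write the signal as a combination of independent normal variables \textit{which do not move in time}. The Bayes formula becomes an explicit Gaussian integral, and three elementary differentials put its value in the required form.

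The ingredients are classical. The change of measure is that of Kallianpur and Striebel \cite{KS}, used for exponential criteria in \cite{BvS,dey}. Expansion in independent normal variables goes back to Kac and Siegert \cite{kac}; see Abi Jaber \cite{AJ} for its use with Laplace transforms and Riccati equations. Differentiating a resolvent with respect to the horizon is an idea of Bellman, Krein and Siegert (see \cite{kailath74}), and our differentials are those of recursive least squares. With no cost term, the computation reduces to the likelihood formula of Schweppe \cite{schweppe} and Kailath \cite{kailath69} and to the filter of \cite{KL}. Related Gaussian integrals, with a negative quadratic term, are evaluated in \cite{kurisaki} and \cite[Lemma G.28]{sonntag}. Our point is that this computation gives the whole formula of \cite{KLV}, even when the quadratic term has no definite sign.

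Throughout, $T>0$ is fixed and the signal $X=(X_t,\,0\le t\le T)$ is a real continuous Gaussian process with mean $m_t$ and covariance $K(t,s)$. We observe
\begin{equation}\label{obs}
dY_t=A_tX_t\,dt+d\widetilde B_t,\qquad Y_0=0,
\end{equation}
where $A$ is continuous and deterministic and $\widetilde B$ is a standard Brownian motion independent of $X$. The \textit{Markov model} is the special case
\begin{equation}\label{markov}
dX_t=a_tX_t\,dt+dB_t,\qquad X_0=0,
\end{equation}
with $a$ continuous and deterministic and $B$ a standard Brownian motion. Let $(\YY_t)$ be the completed filtration of $Y$, and $\HH$ the set of all continuous $(\YY_t)$-adapted processes. We put $\pi_t(X)=\Eg[X_t\mid\YY_t]$ and $d\nu_t=dY_t-A_t\pi_t(X)\,dt$.

For a symmetric $2\times2$ matrix $M$ write $M[x,y]=M_{11}x^2+2M_{12}xy+M_{22}y^2$. Let $\Lambda_t$ be a continuous deterministic family of nonnegative definite symmetric matrices with $\Lambda_{22}>0$, let $\mu$ be real, and set
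$$
\Phi_t(x,h)=\frac\mu2\int_0^t\Lambda_s[x_s,h_s]\,ds,\qquad \Phi=\Phi_T .
$$
For $\mu\ne0$, the \textit{LEG problem} is to find
\begin{equation}\label{LEG}
\bar h=\argmin_{h\in\HH}\ \mu\,\Eg\, e^{\Phi(X,h)},
\end{equation}
and the \textit{RS problem} is to find $\wh\in\HH$ such that, for each $t\le T$,
\begin{equation}\label{RS}
\wh_t=\argmin_{g}\ \mu\,\Eg\Big[\exp\Big\{\frac\mu2\Lambda_t[X_t,g]+\Phi_t(X,\wh)\Big\}\Bigm|\YY_t\Big],
\end{equation}
where $g$ runs over the $\YY_t$-measurable variables. Nonnegative variables are not assumed integrable when their expectations or conditional expectations are taken.

Section \ref{CM} proves the Cameron-Martin formula. Section \ref{SOL} derives the two filters from it, and Section \ref{EX} compares them.

\section{Direct derivation of the conditional Cameron-Martin formula}\label{CM}

No Markov property is assumed in this section. Fix $h\in\HH$, a $\YY_T$-measurable variable $g$ and a deterministic nonnegative definite symmetric matrix $M$. The quantity to be computed is
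$$
\mathcal I_T=\Eg\Big[\exp\Big\{\frac\mu2M[X_T,g]+\Phi(X,h)\Big\}\Bigm|\YY_T\Big].
$$
With $q=A^2-\mu\Lambda_{11}$, the hypothesis reads:
\begin{enumerate}
\item[$(C_\mu)$] the equation
\begin{equation}\label{RV}
\gamma(t,s)=K(t,s)-\int_0^s\gamma(t,r)\,q_r\,\gamma(s,r)\,dr,\qquad 0\le s\le t\le T,
\end{equation}
has a bounded solution, and $1-\mu M_{11}\gamma_T>0$, where $\gamma_t=\gamma(t,t)$.
\end{enumerate}
Uniqueness and the inequality $\gamma_t\ge0$, which are also assumed in \cite{KLV}, will follow from Lemma \ref{L1}.

\begin{prop}[{\cite[Proposition 1]{KLV}}]\label{P1}
Under $(C_\mu)$, the equation
\begin{equation}\label{Z}
\begin{split}
Z^h_t=m_t&+\mu\int_0^t\gamma(t,s)\big[\Lambda_{11}(s)Z^h_s+\Lambda_{12}(s)h_s\big]ds\\
&+\int_0^t\gamma(t,s)A_s\big[dY_s-A_sZ^h_s\,ds\big]
\end{split}
\end{equation}
has a unique solution $Z^h\in\HH$, and almost surely
\begin{multline}\label{claim}
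\mathcal I_T=(1-\mu M_{11}\gamma_T)^{-1/2}
\exp\Big\{\frac\mu2\int_0^T\gamma_s\Lambda_{11}(s)\,ds+\frac\mu2G[Z^h_T,g]+\Phi(Z^h,h)\Big\}\\
\times\exp\Big\{\int_0^TA_s(Z^h_s-\pi_s(X))\,d\nu_s-\frac12\int_0^TA_s^2(Z^h_s-\pi_s(X))^2ds\Big\},
\end{multline}
where
\begin{equation}\label{G}
G=\frac1{1-\mu M_{11}\gamma_T}
\begin{pmatrix}M_{11}&M_{12}\\ M_{12}&M_{22}-\mu\gamma_T\det M\end{pmatrix}.
\end{equation}
\end{prop}

\begin{rem}
In \cite{KLV} the definition of $\mathcal I_T$ carries a factor $\mu$ which is missing from the formula for it. We leave it out on both sides.
\end{rem}

Let $\xi=X-m$, and let $(\theta_j)$ be an orthonormal basis of the closed linear span of the $\xi_t$ in $L^2(\Pg)$. The $\theta_j$ are independent standard normal variables, and
$$
\xi_t=\sum_j f_{t,j}\,\theta_j,\qquad K(t,s)=f_t'f_s,
$$
where $f_t=(f_{t,j})_j\in\ell^2$ and the prime denotes transposition. Both $m$ and $f$ are continuous, since a continuous Gaussian process is continuous in $L^2$. Put
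$$
Q_t=I+\int_0^tq_sf_sf_s'\,ds,\qquad P_t=Q_t^{-1},\qquad k_t=P_tf_t,
$$
the last two whenever the inverse exists. In the next two lemmas $q$ and $A$ may be any continuous real functions.

\begin{lem}\label{L1}
Equation \eqref{RV} has a bounded solution if and only if $Q_t\ge cI$ on $[0,T]$ for some $c>0$. This solution is then unique, and $\gamma(t,s)=f_t'k_s$.
\end{lem}

\begin{proof}
Let $J$ be the largest interval containing $0$ on which $Q_t$ is positive with a bounded inverse. It is open in $[0,T]$. On $J$ we have $\dot P=-P\dot QP=-qkk'$, so
\begin{equation}\label{Pk}
P_s=I-\int_0^sq_rk_rk_r'\,dr,\qquad k_s=f_s-\int_0^sq_r\,(f_s'k_r)\,k_r\,dr .
\end{equation}
Multiplying the second identity by $f_t'$ shows that $f_t'k_s$ solves \eqref{RV} for $s\in J$. This proves the ``if'' part.

Now let $\gamma$ be any bounded solution. Gronwall's lemma, applied to
$s\mapsto\sup\{|\gamma(t,r)-f_t'k_r|:\ r\le s,\ r\le t\le T\}$, gives $\gamma(t,s)=f_t'k_s$ for $s\in J$. The coefficient $f_s'k_r$ in \eqref{Pk} is therefore bounded. By Gronwall's lemma again $k$ is bounded on $J$, and then so is $P$. Thus $Q_t\ge cI$ for some $c>0$ on $J$, and hence on its closure. So $J$ is also closed, and $J=[0,T]$.
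\end{proof}

For a continuous process $x$ adapted to $(\sigma(X)\vee\YY_t)$, set
$$
L(x)=\exp\Big\{\int_0^TA_sx_s\,dY_s-\frac12\int_0^TA_s^2x_s^2\,ds\Big\},
$$
and let $d\Po=L(X)^{-1}d\Pg$. By Girsanov's theorem, applied conditionally on $X$, $\Po$ is a probability equivalent to $\Pg$ under which $X$ keeps its law and $Y$ is a Brownian motion independent of $X$.

\begin{lem}\label{L2}
Suppose that \eqref{RV} has a bounded solution. Let $dV_t=A_t\,dY_t+v_t\,dt$ with $v\in\HH$, and put $S(x)=\int_0^Tx_s\,dV_s-\frac12\int_0^Tq_sx_s^2\,ds$. Then
\begin{equation}\label{z}
z_t=\int_0^t\gamma(t,s)\,[dV_s-q_sz_s\,ds]
\end{equation}
has a unique solution $z\in\HH$, and for every real $\lambda$
\begin{equation}\label{gauss}
\Eo\big[e^{S(\xi)+\lambda\xi_T}\bigm|\YY_T\big]
=\exp\Big\{S(z)+\frac12\int_0^T(A_s^2-q_s)\gamma_s\,ds+\lambda z_T+\frac{\lambda^2}2\gamma_T\Big\}.
\end{equation}
\end{lem}

\begin{proof}
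Uniqueness follows from Gronwall's lemma. Put $b_t=\int_0^tf_s\,dV_s$ and $z_t=k_t'b_t$.

\textit{Finitely many $\theta_j$.} Here
$S(\xi)+\lambda\xi_T=(b_T+\lambda f_T)'\theta-\frac12\theta'(Q_T-I)\theta$, where $\theta$ is a standard normal vector independent of $\YY_T$. Since $Q_T>0$, the left side of \eqref{gauss} equals
\begin{equation}\label{integral}
(\det Q_T)^{-1/2}\exp\Big\{\frac12b_T'P_Tb_T+\lambda z_T+\frac{\lambda^2}2\gamma_T\Big\}.
\end{equation}
The identities $\frac{d}{dt}\ln\det Q=\operatorname{tr}(P\dot Q)$ and $\dot P=-qkk'$ and It\^o's formula give
\begin{align*}
d\ln\det Q_t&=q_t\gamma_t\,dt,\\
d(b_t'P_tb_t)&=2z_t\,dV_t-q_tz_t^2\,dt+A_t^2\gamma_t\,dt,\\
d(P_tb_t)&=k_t\,[dV_t-q_tz_t\,dt].
\end{align*}
The first two lines turn \eqref{integral} into \eqref{gauss}. The third, integrated over $[0,t]$ and multiplied by $f_t'$, is \eqref{z}.

\textit{Passage to the limit.} Replace all but the first $n$ coordinates of $f$ by zero, and mark the resulting objects with an index $n$. By Dini's theorem $f^n\to f$ uniformly. The operator $Q^n_t$ is the direct sum of a corner of $Q_t$ and an identity, so $Q^n_t\ge cI$, with the constant $c\le1$ of Lemma \ref{L1}. Hence $P^n$, $k^n$ and $\gamma^n$ converge uniformly, in norm, to $P$, $k$ and $\gamma$. By Doob's inequality for the $dY$ part and a pathwise bound for the $dt$ part, $b^n\to b$ in $\ell^2$, uniformly in probability. So $z\in\HH$ and $z^n\to z$ uniformly in probability. We may therefore pass to the limit in probability in \eqref{z} and in the right side of \eqref{gauss}. Since $\sup_t\Eo(\xi^n_t-\xi_t)^2\to0$, the exponent $U_n=S(\xi^n)+\lambda\xi^n_T$ also converges in probability, to $S(\xi)+\lambda\xi_T$.

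It remains to check uniform integrability. Choose $p>1$ with $1-p+pc>0$. Then $I+p(Q_t-I)$ is uniformly positive, so everything above applies to $(pq,pV,p\lambda)$. In particular $\Eo[e^{pU_n}\mid\YY_T]$ has a finite limit in probability, and along a subsequence its supremum $W$ is a.s. finite. On each event $\{W\le N\}\in\YY_T$ this subsequence of $e^{U_n}$ is bounded in $L^p$, so it converges in $L^1$. This proves \eqref{gauss}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Take $q=A^2-\mu\Lambda_{11}$ and $v=\mu\Lambda_{12}h-qm$ in Lemma \ref{L2}. Then \eqref{z} is exactly \eqref{Z} for $Z^h=m+z$, and expanding the squares gives
$$
L(m+x)\,e^{\Phi(m+x,h)}=L(m)\,e^{\Phi(m,h)}\,e^{S(x)} .
$$
We use this with $x=\xi$ and with $x=z$. Writing $R=\exp\{\frac\mu2\int_0^T\gamma_s\Lambda_{11}(s)\,ds\}$, we obtain from \eqref{gauss}
\begin{equation}\label{key}
\Eo\big[L(X)\,e^{\Phi(X,h)+\lambda X_T}\bigm|\YY_T\big]
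=R\,L(Z^h)\,e^{\Phi(Z^h,h)}\,e^{\lambda Z^h_T+\lambda^2\gamma_T/2}.
\end{equation}

This identity is always available with $\mu=0$, because then $Q_t\ge I$. Call $Z^\circ$ the corresponding solution of \eqref{Z}. We get $\Eo[L(X)\mid\YY_T]=L(Z^\circ)$, so the Bayes formula gives, for the original $\mu$,
\begin{equation}\label{bayes}
\Eg\big[e^{\Phi(X,h)+\lambda X_T}\bigm|\YY_T\big]
=R\,e^{\Phi(Z^h,h)}\,\frac{L(Z^h)}{L(Z^\circ)}\;e^{\lambda Z^h_T+\lambda^2\gamma_T/2}.
\end{equation}
Almost surely this holds for all rational $\lambda$. Hence the conditional law of $X_T$, weighted by $e^{\Phi(X,h)}$, is the normal law $\mathcal N(Z^h_T,\gamma_T)$ multiplied by $Re^{\Phi(Z^h,h)}L(Z^h)/L(Z^\circ)$. Taking $\mu=0$ and any horizon $t\le T$ shows that $Z^\circ_t=\pi_t(X)$. After the substitution $dY=d\nu+A\pi(X)\,dt$, the ratio $L(Z^h)/L(Z^\circ)$ is the second line of \eqref{claim}.

Finally, if $\zeta$ has law $\mathcal N(x,\gamma_T)$ and $\Delta=1-\mu M_{11}\gamma_T>0$, then
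$$
\Eg\,e^{\frac\mu2M[\zeta,y]}
=\Delta^{-1/2}\exp\Big\{\frac\mu2M[x,y]+\frac{\mu^2\gamma_T}{2\Delta}(M_{11}x+M_{12}y)^2\Big\}
=\Delta^{-1/2}e^{\frac\mu2G[x,y]}.
$$
With $x=Z^h_T$ and $y=g$ this yields \eqref{claim}.
\end{proof}

\begin{rem}
For either sign of $\mu$, formula \eqref{bayes} identifies $Z^h_T$ and $\gamma_T$ as the mean and variance of $X_T$ under the conditional law weighted by the exponential cost and normalized. Only the matrix $M$ requires the inequality in $(C_\mu)$.
\end{rem}

\section{Solution of the two filtering problems}\label{SOL}

From now on $\mu\neq0$, and we put
$$
\beta=\frac{\Lambda_{12}}{\Lambda_{22}},\qquad
D=\frac{\det\Lambda}{\Lambda_{22}}=\Lambda_{11}-\beta\Lambda_{12}.
$$
In the Markov model, $K(t,s)=\Pi_t\Pi_s\int_0^s\Pi_r^{-2}dr$ for $s\le t$, where $\Pi_t=\exp\int_0^ta_r\,dr$. Suppose that
\begin{equation}\label{forward}
\dot\gamma=2a\gamma+1-q\gamma^2,\qquad\gamma_0=0,
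\end{equation}
has a solution on $[0,T]$. Then $\gamma_s=\Pi_s^2\int_0^s\Pi_r^{-2}(1-q_r\gamma_r^2)\,dr$, which says that $\gamma(t,s)=\Pi_t\Pi_s^{-1}\gamma_s$ solves \eqref{RV}. Equation \eqref{Z} becomes
\begin{equation}\label{Zmarkov}
dZ^h_t=\big[(a-q\gamma)Z^h_t+\mu\gamma\Lambda_{12}h_t\big]dt+\gamma A\,dY_t,\qquad Z^h_0=0.
\end{equation}

\subsection{The LEG filtering problem}

We consider the Markov model under the hypothesis:
\begin{enumerate}
\item[$(C^*_\mu)$] equation \eqref{forward} and the backward equation
\begin{equation}\label{backward}
\dot\Gamma=-D-2(a+\mu\gamma D)\Gamma-\mu\gamma^2\Gamma^2(A^2-\mu\beta\Lambda_{12}),\qquad\Gamma_T=0,
\end{equation}
have solutions on $[0,T]$.
\end{enumerate}
With $\kappa=1+\mu\gamma\Gamma$, equation \eqref{backward} reads $\dot\Gamma+2a\Gamma+D\kappa^2+\mu q\gamma^2\Gamma^2=0$.

\begin{prop}[{\cite[Proposition 2]{KLV}}]\label{P2}
In the Markov model, under $(C^*_\mu)$, problem \eqref{LEG} has the unique solution $\bar h=-\beta\kappa Z^{\bar h}$, where $Z^{\bar h}_0=0$ and
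\begin{equation}\label{Zbar}
dZ^{\bar h}_t=\big[a+\mu\gamma(D-\mu\beta\Lambda_{12}\gamma\Gamma)\big]Z^{\bar h}_t\,dt
+\gamma A\,[dY_t-AZ^{\bar h}_t\,dt].
\end{equation}
The minimal risk is $\mu C$, where
$$
C=\exp\Big\{\frac\mu2\int_0^T\big(\gamma_s\Lambda_{11}(s)+\Gamma_sA_s^2\gamma_s^2\big)\,ds\Big\}.
$$
\end{prop}

\begin{proof}
We complete the square as in \cite{BvS,KLV}. For $h\in\HH$ write $Z=Z^h$, $u=h+\beta\kappa Z$ and $F(h)=\Eg\,e^{\Phi(X,h)}$. Substituting $h=-\beta\kappa Z$ in \eqref{Zmarkov} gives \eqref{Zbar}, so $u\equiv0$ exactly when $h=\bar h$. By It\^o's formula,
$$
\Lambda[Z,h]\,dt+d(\Gamma Z^2)=\big(\Lambda_{22}u^2+\Gamma A^2\gamma^2+wZ^2\big)dt+2\gamma\Gamma AZ\,dY,
$$
where, by \eqref{backward},
$$
w=\dot\Gamma+2(a-q\gamma)\Gamma+D\kappa^2+\Lambda_{11}(1-\kappa^2)=(1-\kappa^2)A^2/\mu .
$$
Multiply by $\mu/2$ and integrate. Since $\Gamma Z^2$ vanishes at $0$ and at $T$,
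$$
L(Z)\,e^{\Phi(Z,h)}=L(\kappa Z)\exp\Big\{\frac\mu2\int_0^T(\Lambda_{22}u^2+\Gamma A^2\gamma^2)\,ds\Big\}.
$$
Taking the $\Po$-expectation of \eqref{key} with $\lambda=0$, we get
\begin{equation}\label{risk}
F(h)=C\;\Eo\Big[L(\kappa Z)\exp\Big\{\frac\mu2\int_0^T\Lambda_{22}u^2\,ds\Big\}\Big].
\end{equation}

A positive local martingale is a supermartingale, so $\Eo L(\kappa Z)\le1$. Equality holds if $h-\bar h$ is bounded by a constant. Indeed, by \eqref{Zmarkov}, $Z$ is then a bounded perturbation of the continuous Gaussian process $Z^{\bar h}$, so $\sup_t\Eo\exp\{\eta(A_t\kappa_tZ_t)^2\}<\infty$ for some $\eta>0$. By Jensen's inequality Novikov's condition holds on every interval of length at most $2\eta$, and this suffices \cite[Corollary 3.5.14]{KaSh}. In particular $F(\bar h)=C$.

If $\mu<0$, then \eqref{risk} gives $F(h)\le C$, with equality only if $u\equiv0$ a.s. This settles that case.

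If $\mu>0$, then \eqref{risk} gives $F(h)\ge C$ whenever $h-\bar h$ is bounded. We remove this restriction by convexity. Since $(X,\bar h)$ is centered Gaussian, the Karhunen-Lo\`eve expansion gives $\Phi(X,\bar h)=\frac12\sum_j\alpha_j\zeta_j^2$, with independent standard normal $\zeta_j$ and summable $\alpha_j\ge0$. As $F(\bar h)<\infty$, we have $\max_j\alpha_j<1$. Hence $\Eg\,e^{p\Phi(X,\bar h)}=\prod_j(1-p\alpha_j)^{-1/2}$ is finite for some $p>1$. Put $\eps=1-1/p$.

Let $h\in\HH$ with $F(h)<\infty$, and let $\delta^n$ be $h-\bar h$ truncated at $\pm n$. Since $\Lambda_s[X_s,\cdot\,]$ is convex and nonnegative,
$$
\Phi(X,\bar h+\eps\delta^n)\le\Phi(X,\bar h)+\eps\,\Phi(X,h).
$$
The exponential of the right side is integrable by H\"older's inequality. Dominated convergence and the convexity of $F$ now give
$$
C\le\lim_nF(\bar h+\eps\delta^n)=F\big((1-\eps)\bar h+\eps h\big)\le(1-\eps)C+\eps F(h).
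$$
So $F(h)\ge C$. Since $\Lambda_{22}>0$, the last inequality is strict unless $h=\bar h$ a.s.
\end{proof}

\begin{rem}
The convexity argument is needed because $\HH$ imposes no growth condition. For an arbitrary $h\in\HH$ we neither claim nor use the equality $\Eo L(\kappa Z^h)=1$.
\end{rem}

\subsection{The RS filtering problem}

We return to a general continuous Gaussian signal, under the hypothesis:
\begin{enumerate}
\item[$(C^{**}_\mu)$] equation \eqref{RV} has a bounded solution, and $1-\mu\gamma_t\Lambda_{11}(t)>0$ on $[0,T]$.
\end{enumerate}
Since $0\le D\le\Lambda_{11}$, it follows that $1-\mu\gamma D>0$. Put
$$
\rho=D\,\frac{1-\mu\gamma\Lambda_{11}}{1-\mu\gamma D}.
$$

\begin{prop}[{\cite[Propositions 3 and 4]{KLV}}]\label{P3}
Under $(C^{**}_\mu)$, problem \eqref{RS} has the unique solution
\begin{equation}\label{hhat}
\wh_t=-\frac{\beta_t}{1-\mu\gamma_tD_t}\,Z^{\wh}_t,
\end{equation}
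where $Z^{\wh}$ is the unique solution in $\HH$ of
\begin{equation}\label{Zhat}
Z^{\wh}_t=m_t+\mu\int_0^t\gamma(t,s)\rho_sZ^{\wh}_s\,ds+\int_0^t\gamma(t,s)A_s\,[dY_s-A_sZ^{\wh}_s\,ds].
\end{equation}
In the Markov model, with $\gamma$ a solution of \eqref{forward}, this becomes
\begin{equation}\label{Zhatm}
dZ^{\wh}_t=(a+\mu\gamma\rho)Z^{\wh}_t\,dt+\gamma A\,[dY_t-AZ^{\wh}_t\,dt],\qquad Z^{\wh}_0=0.
\end{equation}
\end{prop}

\begin{proof}
Apply Proposition \ref{P1} with horizon $t$ and $M=\Lambda_t$. The criterion in \eqref{RS} equals $\mu\exp\{\frac\mu2G[Z^{\wh}_t,g]\}$ times a finite positive factor free of $g$. For either sign of $\mu$, it is a strictly increasing function of $G[Z^{\wh}_t,g]$. Since $G_{22}>0$, the unique minimizer is $g=-G_{12}Z^{\wh}_t/G_{22}$. Thus \eqref{RS} is equivalent to \eqref{hhat}.

Under \eqref{hhat} we have $\Lambda_{11}Z^{\wh}+\Lambda_{12}\wh=\rho Z^{\wh}$, so \eqref{Z} and \eqref{Zmarkov} become \eqref{Zhat} and \eqref{Zhatm}. Equation \eqref{Zhat} is a linear Volterra equation with a continuous kernel. Its free term $m_t+\int_0^t\gamma(t,s)A_s\,dY_s$ has a version in $\HH$, by \eqref{Z} with $h=0$. It therefore has exactly one solution in $\HH$.
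\end{proof}

\begin{rem}
In place of the factor $1-\mu\gamma\Lambda_{11}$ of $\rho$, equations (34) and (39) of \cite{KLV} have $1-\mu\gamma\Lambda_{11}\det\Lambda$ and $1-\gamma\Lambda_{11}\det\Lambda$ respectively. These are misprints: the substitution prescribed there is the one just made.
\end{rem}

\section{Difference between the LEG and RS filters: an example}\label{EX}

Consider the Markov model under $(C^*_\mu)$ and $(C^{**}_\mu)$. The two filters can be told apart without solving their equations. By \eqref{Zbar} and \eqref{Zhatm},
$$
\bar h_t=\int_0^t\bar H(t,s)\,dY_s,\qquad \wh_t=\int_0^t\widehat H(t,s)\,dY_s,
$$
with continuous deterministic kernels whose diagonal values are
$$
\bar H(t,t)=-\beta_t\gamma_tA_t\,\kappa_t,\qquad
\widehat H(t,t)=-\frac{\beta_t\gamma_tA_t}{1-\mu\gamma_tD_t}.
$$
If these values differ at some $t>0$, then $\bar h_t-\wh_t$ is a nondegenerate normal variable under $\Po$, so $\bar h_t\ne\wh_t$ a.s.

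Now $\kappa_T=1$. Also $\gamma_T>0$, because $\gamma\ge0$ and $\dot\gamma=1$ at any zero of $\gamma$. Consequently
$$
A_T\,\Lambda_{12}(T)\det\Lambda_T\neq0\quad\Longrightarrow\quad\bar h_T\ne\wh_T\ \text{ a.s.}
$$

The example of \cite{KLV} has $a=0$, $A=1$, $\mu=-1$ and
$\Lambda=\left(\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right)$.
The Riccati equations are $\dot\gamma=1-3\gamma^2$ and $\dot\Gamma=-1+2\gamma\Gamma+2\gamma^2\Gamma^2$. Differentiation confirms the solutions found there,
$$
\gamma_t=\frac{\tanh(\sqrt3\,t)}{\sqrt3},\qquad
\Gamma_t=\frac{\tanh(T-t)}{1+\gamma_t\tanh(T-t)}.
$$
So both conditions hold for every $T$, and
$$
\bar H(t,t)=\frac{\gamma_t}{1+\gamma_t\tanh(T-t)},\qquad
\widehat H(t,t)=\frac{\gamma_t}{1+\gamma_t}.
$$
(The closed form of $\widehat H$ printed in \cite{KLV} does not have this diagonal value, but the conclusion drawn there stands.) Since $\tanh$ is strictly increasing and less than $1$, for each $t\in(0,T]$ the LEG estimate $\bar h_t$ depends on the horizon $T$ and differs almost surely from the RS estimate $\wh_t$.

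\end{document}
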